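# Dimension-Free Outer Approximations in Multiobjective Optimization: Sharp Rates and a Brownian Worst Case for the Markowitz Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence sets for efficient points are usually derived from uniform convergence of the estimated objective functions. They therefore grow with the number of decision variables. We ask how far the estimated image set, augmented by the ordering cone, must be shifted to cover the true one if the shift may not depend on that number.

In the Markowitz model with any compact convex constraint set and $n$ i.i.d. normal or bounded returns, a shift of order $n^{-1/2}$ suffices up to any fixed risk level. For normal returns the worst case along the true frontier is described by a Brownian motion for the mean and a squared Bessel process for the variance. The resulting coverage bound is the exact worst case if the covariance matrix is known. Otherwise its error probability is asymptotically within a factor two of the worst case. For normal returns with known covariance we also obtain an arcsine law and a two-sided band.

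For $k$ objectives with values in $[-1,1]$, the worst-case shift is asymptotically $\sqrt{c\log n/n}$. Here $c=k-1$ for general problems with pointwise sub-Gaussian errors, $c=(k-1)/2$ for convex ones, and $c=(k-2)/2$ for the normal Markowitz model with $k-2\ge1$ additional known linear objectives.

**Keywords:** multiobjective programming, universal confidence sets, outer approximation, Markowitz model, Gaussian comparison

## 1 Introduction

An efficient frontier computed from estimates is random, and its user will want to know how much better the true frontier could be. Universal confidence sets, introduced by Pflug [15] and developed in [20], answer such questions for every sample size. Vogel [21] carried them over to multiobjective problems. In her terminology, random sets $\Psi_n$ form an *outer approximation* to $\Psi_0$, with convergence rate $\beta_{n,\kappa}$ and tail behavior function $\mathcal H$, if
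$$P\{\Psi_0\not\subset U_{\beta_{n,\kappa}}\Psi_n\}\le\mathcal H(\kappa)\qquad\text{for all } n \text{ and } \kappa>0 .$$
Here $U_\beta$ denotes the $\beta$-neighborhood. Exchanging $\Psi_0$ and $\Psi_n$ defines *inner approximations*.

In [21] both kinds are derived from one condition, (Cf), which bounds the estimation error uniformly on the constraint set. For the Markowitz model with $p$ assets and returns bounded by $C$, the tail behavior function for the mean is $2p\exp(-\kappa^2/(2p^2C^2))$ [21, Lemma 4.2]. The uniform error can be bounded by a multiple of $\sqrt{\log p/n}$ [9], but $p$ cannot be removed from it.

For a single objective the two directions are known to differ. A lower confidence bound for the optimal value only involves the error at one true solution, cf. [12]. With several objectives, a continuum of solutions has to be controlled at once. This leads to our question: *what are the best rate and the best tail behavior function for an outer approximation that is valid for all $p$?*

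We answer it for the image set augmented by the ordering cone. In the Markowitz model with a compact convex constraint set the rate is $n^{-1/2}$, both for normal returns (Theorem 1) and for bounded returns (Theorem 3). For normal returns, the least favorable markets are those in which the asset returns are nearly the values of one Brownian motion at different times (Theorem 2). For example, with known covariance, raising the sample frontier by $1.96\,\sigma/\sqrt n$ covers the whole true frontier up to volatility $\sigma$ with probability at least $0.95$. This holds for any number of assets, and the constant cannot be lowered. A single fixed portfolio of volatility $\sigma$ already requires $1.645$.

These statements are one-sided, and for large $p$ the sample frontier may be far too optimistic. For normal returns with known covariance, Theorem 4 shows that its fluctuation around its mean still has a bound free of $p$, so that $p$ enters only through the bias. Theorem 5 shows that the rate $n^{-1/2}$ is special. A factor $\sqrt{\log n}$ is necessary for general convex problems with two objectives, and also when one linear objective is added to the Markowitz model. We determine the exact constants.

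Exact distributions and confidence regions for the sample frontier are available for normal returns when $p<n$ and only the budget constraint is imposed [2], [10]. Asymptotic results are given in [6] for fixed $p$, and in [1] and [8] for $p$ proportional to $n$. The bounds of Fan, Zhang and Yu [9] allow large $p$ and exposure constraints, at the rate $\sqrt{\log p/n}$. For general objectives, Súkeník and Lampert [18] compare true and empirical Pareto sets under uniform convergence. We are not aware of an earlier finite-sample confidence set for a constrained frontier that is free of $p$, or of the sharp rates in Theorem 5.

Our main tools are the comparison inequalities of Slepian [17] and Royen [16]. The idea that an ordered family of estimators behaves like a Brownian path also underlies Kneip's work on linear smoothers [11].

Sections 2 and 3 introduce the model and the geometry of efficient portfolios. Section 4 treats normal returns and section 5 bounded returns. Section 6 contains the two-sided results, and section 7 the case of $k$ objectives.

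## 2 Mathematical Model

We consider a true problem and its random approximation,
$$(P_0)\quad\min_{x\in\Gamma}f_0(x),\qquad\qquad (P_n(\omega))\quad\min_{x\in\Gamma}f_n(x,\omega).$$
The constraint set $\Gamma\subset R^p$ is nonempty, compact and known. The functions take values in $R^k$, which is ordered by $R^k_+$. They are continuous in $x$ and measurable in $\omega$. The probability space is complete, and we omit $\omega$ from now on.

As in [21], $F_0=f_0(\Gamma)$ and $F_n=f_n(\Gamma)$ are the image sets. $E_0$ is the set of efficient points of $F_0$, and $S_0$ is the corresponding solution set. Put
$$D_n:=\max_{y\in F_0}\ \min_{x\in\Gamma}\ \max_{1\le j\le k}\,\bigl(f_n^j(x)-y_j\bigr).\tag{1}$$
With $\mathbf 1=(1,\dots,1)^T$, we have $D_n\le\beta$ if and only if
$$E_0\subset F_n+R^k_+-\beta\mathbf 1 .$$
For $\beta>0$, the inequality $D_n<\beta$ implies $F_0+R^k_+\subset U_{\sqrt k\beta}(F_n+R^k_+)$. Tail bounds for $D_n$ thus yield outer approximations.

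$\|\cdot\|$ is the Euclidean norm, and $W,W_1,W_2,\dots$ are independent standard Brownian motions.

## 3 The Markowitz Model

Let the return vector $\rho$ have mean $\mu$ and covariance matrix $B$, which may be singular. Let $\hat\mu_n$ and $\hat B_n$ be the sample mean and the unbiased sample covariance of $n\ge2$ i.i.d. copies. Then
$$f_0(x)=(-\mu^Tx,\ x^TBx),\qquad f_n(x)=(-\hat\mu_n^Tx,\ x^T\hat B_nx).$$
By *known covariance* we mean that $\hat B_n$ is replaced with $B$. In the Markowitz model $\Gamma$ is an arbitrary compact **convex** set. The set used in [21] is $\Delta_p=\{x\ge0:\sum_i x_i\le1\}$.

We write $\langle x,y\rangle=x^TBy$ and $q(x)=\|x\|_B^2=\langle x,x\rangle$. The true frontier is
$$\varphi_0(v):=\max\{\mu^Tx:\ x\in\Gamma,\ q(x)\le v\},\qquad\max\emptyset:=-\infty .$$
The sample frontier $\varphi_n$ is defined in the same way from the estimates. Let $v_-$ be the minimum of $q$ on $\Gamma$. Let $v_+$ be its minimum among the portfolios of maximal mean, and put $V=[v_-,v_+]$.

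**Lemma 3.1.** (i) The variances of the efficient portfolios form the interval $V$. For $v\in V$, the efficient portfolios of variance $v$ are the maximizers in $\varphi_0(v)$.

(ii) If $x,y\in S_0$ and $q(x)\le q(y)$, then
$$\langle x,y\rangle\ge q(x)\qquad\text{and}\qquad\|x-y\|_B^2\le q(y)-q(x).\tag{2}$$

**Proof.** (i) The function $\varphi_0$ is concave on $[v_-,\infty)$ and first reaches its maximum at $v_+$. Hence it is strictly increasing on $V$. For $v\in V$, every maximizer in $\varphi_0(v)$ therefore has variance exactly $v$ and is efficient. Conversely, an efficient $x$ has $q(x)\le v_+$ and attains $\varphi_0(q(x))$.

(ii) We have $\mu^Ty\ge\mu^Tx$, so every point of the segment from $x$ to $y$ has mean at least $\mu^Tx$. Since $x$ is efficient, $q\ge q(x)$ on this segment. Differentiation at $x$ gives $\langle x,y-x\rangle\ge0$, which implies both inequalities. □

Inequality (2) is the usual projection inequality. It says that efficient portfolios are at least as strongly correlated as $W$ at the times $q(x)$ and $q(y)$. The next lemma shows that equality can be approached at any finite number of variance levels simultaneously.

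**Lemma 3.2.** Let $0<v_1<\dots<v_p$ and $0<\eta<1$, and put
$$B_{ij}=(1-\eta)\min\{v_i,v_j\}+\eta\sqrt{v_iv_j}.$$
There are $\mu_1<\dots<\mu_p$ and $t_1,\dots,t_p>0$ such that the unit vector $e_i$ is the only minimizer of $\frac12q(x)-t_i\mu^Tx$ on $\Delta_p$. In particular, $e_i$ is efficient and is the only maximizer in $\varphi_0(v_i)$.

**Proof.** Put $e_0=0$, $\mu_i=1-M^{-i}$ for $0\le i\le p$, and $t_i=M^{i-1/2}$. Since $B$ is positive definite, it suffices to check the optimality conditions
$$\langle e_i,e_j-e_i\rangle\ge t_i(\mu_j-\mu_i)=M^{-1/2}-M^{i-j-1/2},\qquad 0\le j\le p,\ j\ne i .$$
For $j>i$ the left side is positive and the right side is at most $M^{-1/2}$. For $j<i$ the right side tends to $-\infty$ as $M\to\infty$. So all conditions hold for large $M$. □

## 4 Approximation of the Efficient Points for Normal Returns

In this section we assume

(N) $\rho$ is normally distributed.

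Then $g:=\sqrt n(\mu-\hat\mu_n)$ has the law $N(0,B)$. Moreover $(n-1)\hat B_n=\sum_{l=1}^{n-1}z_lz_l^T$, where the $z_l$ are independent copies of $g$ and are independent of $g$.

The following comparison is a case of Royen's Theorem 4 in [16]. We include a short version of his proof.

**Lemma 4.1.** Let $0<v_1<\dots<v_N$, and let $\Sigma$ be a covariance matrix with $\Sigma_{ii}=v_i$ and $\Sigma_{ij}\ge\min\{v_i,v_j\}$. Let $Z_1,\dots,Z_d$ be independent with law $N(0,\Sigma)$. Then for all $c_1,\dots,c_N$,
$$P\Bigl\{\sum_{l=1}^dZ_{l,i}^2\le c_i\ \ \forall i\Bigr\}\ \ge\ P\Bigl\{\sum_{l=1}^dW_l(v_i)^2\le c_i\ \ \forall i\Bigr\}.$$

**Proof.** We may assume that all $c_i>0$. Put $\Sigma^0=(\min\{v_i,v_j\})$ and $\Sigma^\tau=\Sigma^0+\tau(\Sigma-\Sigma^0)$. The inverse of each principal submatrix $\Sigma^0_J$ is tridiagonal with nonpositive off-diagonal entries. The concave function $\tau\mapsto\log\det\Sigma_J^\tau$ therefore has derivative
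$$\operatorname{tr}\bigl((\Sigma_J^0)^{-1}(\Sigma-\Sigma^0)_J\bigr)\le0$$
at $\tau=0$. Hence $\det\Sigma^\tau_J$ is nonincreasing on $[0,1]$.

Let $Y^{d,\tau}$ have the components $\frac12\sum_{l\le d}Z_{l,i}^2$, computed with $\Sigma^\tau$ in place of $\Sigma$. Its Laplace transform at $s\in R^N_+$ is $\bigl(\sum_J\det\Sigma_J^\tau\prod_{i\in J}s_i\bigr)^{-d/2}$. For $\psi(y)=e^{-s^Ty}$ it follows that
$$\frac{d}{d\tau}\mathrm E\,\psi(Y^{d,\tau})=-\frac d2\sum_J\Bigl(\frac{d}{d\tau}\det\Sigma^\tau_J\Bigr)\,\mathrm E\Bigl[\Bigl(\prod_{i\in J}(-\partial_i)\Bigr)\psi(Y^{d+2,\tau})\Bigr].$$
By linearity this also holds for $\psi(y)=\prod_ih_i(e^{-y_i})$ with polynomials $h_i$. The right side is nonnegative if the $h_i$ are nonnegative and nondecreasing on $[0,1]$.

The Bernstein polynomials of the indicator function of $[e^{-c_i/2},1]$ have these properties. They converge boundedly to the indicator except at its jump, which has probability zero. Comparing $\tau=0$ and $\tau=1$ proves the lemma. □

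Let $I\subset[0,\infty)$ be a compact interval containing a positive number, and let $a,b:I\to R$ be continuous. They describe the risk levels of interest and the tolerances for mean and variance. Our confidence set is
$$K_n:=\bigl\{y\in R\times I:\ -y_1\le\varphi_n(b(y_2))+a(y_2)/\sqrt n\bigr\}.$$
It is computed from the sample alone. We consider the events
$$\mathcal C_n:=\{E_0\cap(R\times I)\subset K_n\},$$
$$\mathcal A_n:=\{g^Tx\le a(q(x))\ \text{and}\ x^T\hat B_nx\le b(q(x))\ \text{for all } x\in S_0\text{ with } q(x)\in I\}.$$
With the normalized squared Bessel process $Q_n(v)=\frac1{n-1}\sum_{l=1}^{n-1}W_l(v)^2$, put
$$\pi_1:=P\{W\le a\text{ on }I\},\qquad\pi_{2,n}:=P\{Q_n\le b\text{ on }I\}.$$

**Theorem 1.** Suppose that (N) holds. Then for all $p$, $\Gamma$, $\mu$, $B$ and $n\ge2$,
$$P(\mathcal C_n)\ge P(\mathcal A_n)\ge\pi_1\pi_{2,n}.$$
For known covariance and $b(v)=v$ we have $P(\mathcal C_n)\ge\pi_1$.

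**Proof.** On $\mathcal A_n$, every $x\in S_0$ with $q(x)\in I$ is feasible in the definition of $\varphi_n(b(q(x)))$. It also satisfies $\mu^Tx\le\hat\mu_n^Tx+a(q(x))/\sqrt n$. Hence $\mathcal A_n\subset\mathcal C_n$.

Take positive levels $v_1<\dots<v_N$ in $I\cap V$ and efficient portfolios $x_i$ with $q(x_i)=v_i$. By (2), the matrix $\Sigma=(\langle x_i,x_j\rangle)$ satisfies the assumptions of Lemma 4.1. Slepian's inequality [17] states that the distribution function of a centered normal vector does not decrease when covariances increase and variances stay fixed. Thus
$$P\{g^Tx_i\le a(v_i)\ \forall i\}\ge P\{W(v_i)\le a(v_i)\ \forall i\}\ge\pi_1 .$$
Lemma 4.1 with $Z_{l,i}=z_l^Tx_i$ gives $P\{x_i^T\hat B_nx_i\le b(v_i)\ \forall i\}\ge\pi_{2,n}$. These two events are independent.

Almost surely $g$ and the $z_l$ lie in the range of $B$. By (2), $g^Tx$ and $z_l^Tx$ are then continuous functions of $q(x)$ alone for $x\in S_0$. We let the levels increase to a dense subset of the positive points of $I\cap V$. If $0\in I\cap V$, the conditions at this level read $a(0)\ge0$ and $b(0)\ge0$, and they hold unless $\pi_1\pi_{2,n}=0$. This proves the first assertion. For known covariance only the conditions on $g$ are needed. □

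**Corollary 4.2.** Let (N) hold and $\sigma,\kappa>0$. With probability at least $1-2e^{-\kappa^2/2}$, for every $y\in E_0$ with $y_2\le\sigma^2$ there is $x\in\Gamma$ with
$$f_n^1(x)\le y_1+\frac{\kappa\sigma}{\sqrt n},\qquad f_n^2(x)\le y_2+\sigma^2\Bigl(\kappa\sqrt{\frac2{n-1}}+\frac{\kappa^2}{n-1}\Bigr).$$
For known covariance the second tolerance can be omitted, and the probability is at least $2\Phi(\kappa)-1$. Here $\Phi$ is the standard normal distribution function.

**Proof.** Take $I=[0,\sigma^2]$ and the stated tolerances. The reflection principle gives $1-\pi_1=2(1-\Phi(\kappa))\le e^{-\kappa^2/2}$. The process $Q_n(v)-v$ is a martingale. By Doob's inequality, its maximum obeys the Chernoff bound of its terminal value. With $d=n-1$, that bound is $P\{\chi^2_d-d>\kappa\sqrt{2d}+\kappa^2\}\le e^{-\kappa^2/2}$, see [3, Section 2.4]. □

Theorem 1 also bounds the probability that no enlargement is needed at all.

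**Corollary 4.3.** Let (N) hold, let the covariance be known, and suppose $v_->0$. Then
$$P\{F_0\subset F_n+R^2_+\}\ \ge\ \frac1\pi\arcsin\sqrt{v_-/v_+}\,.$$

**Proof.** Take $I=V$ and $a=0$. By Lévy's arcsine law, $W$ has no zero in $V$ with probability $\frac2\pi\arcsin\sqrt{v_-/v_+}$. It is negative on $V$ with half that probability. □

Thus, if the volatilities on the frontier differ by at most a factor two, the sample frontier is optimistic at all risk levels with probability at least $1/6$.

We now turn to sharpness. The infima below are taken over all $p$, $\mu$ and $B$, with $\Gamma=\Delta_p$.

**Theorem 2.** Suppose that (N) holds.

(i) For every $n\ge2$ we have $\inf P(\mathcal A_n)=\pi_1\pi_{2,n}$.

(ii) For known covariance, $b(v)=v$ and every $n\ge2$, we have $\inf P(\mathcal C_n)=\pi_1$.

(iii) Let the covariance be estimated, and let $b(v)=v+c(v)/\sqrt n$ with $c$ continuous and positive. Then $\pi_{2,n}\to\pi_2:=P\{\sqrt2\,W(v^2)\le c(v)\ \forall v\in I\}$, and
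$$\limsup_{n\to\infty}\ \inf P(\mathcal C_n)\le\min\{\pi_1,\pi_2\}.$$

Since $1-\pi_1\pi_2\le2\max\{1-\pi_1,1-\pi_2\}$, the error probability in Theorem 1 is asymptotically at most twice the true worst case in the setting of (iii).

**Proof.** We use the markets of Lemma 3.2 with levels $v_i\in I$. In each part we bound the probability in question by that of a closed condition at these finitely many levels. We then let $\eta\to0$, so that $B\to(\min\{v_i,v_j\})$, and apply the portmanteau theorem. Finally we let the levels become dense in $I$.

(i) The $e_i$ are efficient. So $\mathcal A_n$ implies $g_i\le a(v_i)$ and $(\hat B_n)_{ii}\le b(v_i)$ for all $i$. The passage to the limit gives $\inf P(\mathcal A_n)\le\pi_1\pi_{2,n}$, and Theorem 1 gives equality.

(ii) Replace $\mu$ with $T\mu$, where $T>0$. This changes neither $S_0$ nor the law of $g$. Since $e_i$ is the only maximizer in $\varphi_0(v_i)$, for every value of $g$ we have
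$$\varphi_n(v_i)-\varphi_0(v_i)=\max_{x\in\Gamma,\ q(x)\le v_i}\Bigl[T\mu^T(x-e_i)-\frac{g^Tx}{\sqrt n}\Bigr]\ \longrightarrow\ -\frac{g_i}{\sqrt n}\qquad(T\to\infty).$$
On $\mathcal C_n$ the left side is at least $-a(v_i)/\sqrt n$. By Fatou's lemma, $\limsup_{T\to\infty} P(\mathcal C_n)\le P\{g_i\le a(v_i)\ \forall i\}$. The assertion follows as in (i).

(iii) The central limit theorem and Kolmogorov's fourth moment criterion show that $\sqrt n(Q_n(v)-v)$ converges in $C(I)$ to $\sqrt2\,W(v^2)$. The supremum of $\sqrt2\,W(v^2)/c(v)$ has no atom at $1$. Hence $\pi_{2,n}\to\pi_2$.

Fix a market of Lemma 3.2, again with mean $T\mu$. Put
$$L=\tfrac12f_0^2+\frac{t_i}Tf_0^1,\qquad L_n=\tfrac12f_n^2+\frac{t_i}Tf_n^1 .$$
The only minimizer of $L$ is $e_i$. On $\mathcal C_n$ the point $f_0(e_i)$ belongs to $K_n$, so
$$\sqrt n\,\bigl(\min L_n-L(e_i)\bigr)\le\tfrac12c(v_i)+\frac{t_i}Ta(v_i).$$
A minimizer $\hat x$ of $L_n$ converges to $e_i$ in probability. Hence the left side is at least
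$$\sqrt n\,(L_n-L)(\hat x)=\tfrac12\sqrt n\,(\hat B_n-B)_{ii}+\frac{t_i}Tg_i+o_P(1).$$
The diagonal of $\sqrt n(\hat B_n-B)$ converges in law to a centered normal vector $h$ with covariances $2B_{ij}^2$, independent of $g$. Therefore
$$\limsup_n\ \inf P(\mathcal C_n)\le P\Bigl\{\tfrac12\bigl(h_i-c(v_i)\bigr)+\frac{t_i}T\bigl(g_i-a(v_i)\bigr)\le0\ \ \forall i\Bigr\}.$$
Letting $T\to0$ leaves the conditions $g_i\le a(v_i)$, and letting $T\to\infty$ leaves $h_i\le c(v_i)$. As $\eta\to0$, the covariances of $h$ tend to those of $(\sqrt2\,W(v_i^2))_i$. The passage to the limit gives the bounds $\pi_1$ and $\pi_2$. □

The proof also applies to the face $\sum_i x_i=1$ of $\Delta_p$. There the markets of Lemma 3.2 have $v_-=v_1$ and $v_+=v_p$. So Corollary 4.3 is sharp for all prescribed values $0<v_-\le v_+$.

## 5 Approximation of the Efficient Points for Bounded Returns

We now replace (N) with the following condition.

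(Bd) $|x^T\rho|\le C$ almost surely for every $x\in\Gamma$.

For $\Gamma=\Delta_p$ this is the assumption of [21, Lemma 4.2].

**Theorem 3.** Suppose that (Bd) holds, and let $n\ge2$ and $\kappa>0$. With probability at least $1-2e^{-\kappa^2/2}$, for every $y\in F_0$ there is $x\in\Gamma$ with
$$f_n^1(x)\le y_1+\frac{(7+\kappa)C}{\sqrt n},\qquad f_n^2(x)\le y_2+\frac{(31+2\kappa)C^2}{\sqrt n}.$$

**Proof.** By scaling we may assume $C=1$, so that $v_+\le1$. For $s\in[0,1]$ let $x_s$ be efficient with variance $v_-+s(v_+-v_-)$, and put $X_s=x_s^T\rho$. By (2), $\operatorname{var}(X_s-X_t)\le|s-t|$.

Let $T_j=\{i2^{-j}:1\le i\le2^j\}$, and choose $J$ with $2^{J-1}<\sqrt n\le2^J$. Rounding $s$ up to $T_J$ does not lower the mean, and it raises the variance by at most $n^{-1/2}$. It therefore suffices to control the errors at the portfolios $x_s$ with $s\in T_J$.

Consider random variables $Y_s$ such that $Y_s-Y_t$ has variance at most $A^2|s-t|$ and differs from its mean by at most $4A$. Let $Z_s$ be the average of $n$ i.i.d. copies of $Y_s-\mathrm EY_s$. We claim that
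$$\mathrm E\max_{s\in T_J}Z_s\le7A/\sqrt n.\tag{3}$$

Let $s_j$ be the smallest point of $T_j$ that is at least $s$. Then
$$Z_s=Z_1+\sum_{j=1}^J(Z_{s_j}-Z_{s_{j-1}}).$$
At step $j$ there are at most $2^j$ different increments, and $|s_j-s_{j-1}|\le2^{-j}$. By Bernstein's inequality, the expected maximum of $N$ averages of $n$ centered i.i.d. variables, each with variance at most $u$ and bound $b$, is at most $\sqrt{2u\log N/n}+b\log N/(3n)$ [3, Corollary 2.6]. Hence
$$\mathrm E\max_{s\in T_J}Z_s\le\frac{A\sqrt{2\log2}}{\sqrt n}\sum_{j\ge1}\sqrt j\,2^{-j/2}+\frac{2A\log2}{3n}J(J+1).$$
By the Cauchy–Schwarz inequality the series is at most $\bigl(\sum j2^{-j/2}\sum2^{-j/2}\bigr)^{1/2}<4.5$. Moreover $J(J+1)\le3\cdot2^{J-1}<3\sqrt n$. This proves (3).

Firstly, take $Y_s=-X_s$ and $A=1$. Changing one observation changes $\max_sZ_s$ by at most $2/n$. McDiarmid's inequality [3, Theorem 6.2] gives $\max_sZ_s\le(7+\kappa)/\sqrt n$ except with probability $e^{-\kappa^2/2}$.

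Secondly, take $Y_s=(X_s-\mathrm EX_s)^2\in[0,4]$. Since $|Y_s-Y_t|\le4|X_s-X_t-\mathrm E(X_s-X_t)|$, we may use $A=4$. In the same way, $\max_sZ_s\le(28+2\kappa)/\sqrt n$ except with probability $e^{-\kappa^2/2}$.

The sample variance of $X_s$ with divisor $n$ is at most $1$, and it is also at most the sample mean of $Y_s$. Thus
$$x_s^T\hat B_nx_s\le q(x_s)+Z_s+\frac1{n-1}.$$
Adding $1/(n-1)\le2/\sqrt n$ and the rounding error gives the constant $31$. □

## 6 Two-Sided Approximation

In this section (N) holds and the covariance is known. The sample frontier is not an inner approximation uniformly in $p$. For $\Gamma=\Delta_p$, $\mu=0$ and $B$ the identity matrix, $\varphi_n(1)-\varphi_0(1)$ is of order $\sqrt{\log p/n}$. We show that this dependence on $p$ is due to the bias alone.

At a single level $v$, this follows from Gaussian concentration, cf. [5]. To treat all levels at once we use a martingale form of the Sudakov–Fernique argument. Related comparisons for non-Gaussian functionals are given in [13].

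**Lemma 6.1.** Let $v_1,\dots,v_N\in[0,\sigma^2]$. Let $M_1,\dots,M_N$ be Lipschitz functions on $R^p$ such that, almost everywhere,
$$\|\nabla M_i\|^2\le v_i,\qquad\|\nabla M_i-\nabla M_j\|^2\le|v_i-v_j|.\tag{4}$$
Then for a standard normal vector $\xi$ and $\kappa>0$,
$$P\bigl\{\max_i\,(M_i(\xi)-\mathrm EM_i(\xi))>\kappa\sigma\bigr\}\le2e^{-\kappa^2/2}.$$

**Proof.** Write $\xi=\zeta_1$ for a Brownian motion $\zeta$ in $R^p$ with filtration $(\mathcal F_t)$. The martingales $X^i_t=\mathrm E[M_i(\xi)\mid\mathcal F_t]-\mathrm EM_i(\xi)$ satisfy $dX^i_t=(h^i_t)^Td\zeta_t$ with $h_t^i=\mathrm E[\nabla M_i(\xi)\mid\mathcal F_t]$. By Jensen's inequality, the $h^i_t$ obey the bounds (4).

For $0<\lambda\le\alpha$ put
$$\psi(y)=\Bigl(\sum_ie^{\alpha y_i}\Bigr)^{\lambda/\alpha},\qquad u(t,y)=\mathrm E\,\psi(y+\sqrt{1-t}\,Z),\qquad Z=(W(v_i))_i .$$
The second derivatives of $\psi$ satisfy $\psi_{ij}\le0$ for $i\ne j$ and $\sum_j\psi_{ij}=\lambda\psi_i\ge0$. The function $u$ inherits both properties. For a symmetric matrix $\tau$,
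$$\sum_{i,j}u_{ij}\tau_{ij}=\sum_i\Bigl(\sum_ju_{ij}\Bigr)\tau_{ii}-\sum_{i<j}u_{ij}(\tau_{ii}+\tau_{jj}-2\tau_{ij}).$$
By (4), the value for $\tau_{ij}=(h_t^i)^Th_t^j$ is at most the value for $\tau_{ij}=\min\{v_i,v_j\}$. The latter equals $-2\partial_tu$.

By Itô's formula, $u(t,X_t)$ is a nonnegative local supermartingale, so $\mathrm E\psi(X_1)\le\mathrm E\psi(Z)$. Letting $\alpha\to\infty$ and using the reflection principle, we obtain
$$\mathrm Ee^{\lambda\max_iX_1^i}\le\mathrm Ee^{\lambda|W(\sigma^2)|}\le2e^{\lambda^2\sigma^2/2}.$$
Markov's inequality with $\lambda=\kappa/\sigma$ completes the proof. □

We bound the bias by adding simulated noise and extrapolating, in the spirit of [7]. Write $\varphi(v;m)$ for the frontier with mean vector $m$. With an independent standard normal vector $\xi'$, put
$$\varphi_n^*(v):=\mathrm E\bigl[\varphi\bigl(v;\hat\mu_n+\sqrt{3/n}\,B^{1/2}\xi'\bigr)\bigm|\hat\mu_n\bigr].$$

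**Theorem 4.** Suppose that (N) holds and that the covariance is known. Let $\sigma,\kappa>0$ with $\sigma^2\ge v_-$.

(i) We have
$$P\Bigl\{\sup_{v_-\le v\le\sigma^2}|\varphi_n(v)-\mathrm E\varphi_n(v)|>\frac{\kappa\sigma}{\sqrt n}\Bigr\}\le4e^{-\kappa^2/2}.$$

(ii) With probability at least $1-3e^{-\kappa^2/2}$, for all $v\in[v_-,\sigma^2]$,
$$2\varphi_n(v)-\varphi_n^*(v)-\frac{3\kappa\sigma}{\sqrt n}\ \le\ \varphi_0(v)\ \le\ \varphi_n(v)+\frac{\kappa\sigma}{\sqrt n}.$$

**Proof.** (i) Write $\hat\mu_n=\mu+B^{1/2}\xi/\sqrt n$. The function $\sqrt n\,\varphi_n(v)$ is convex and Lipschitz in $\xi$. Where it is differentiable, its gradient is $B^{1/2}x_v$ for any maximizer $x_v$.

Apply Lemma 3.1 to the market with mean $\hat\mu_n$. We may take $x_v$ efficient for this market, with variance $\min\{v,\hat v_+\}$, where $\hat v_+$ is the largest efficient variance in it. Then (2) gives (4) for any finite set of levels. Apply Lemma 6.1 with both signs and use continuity in $v$.

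(ii) The upper bound fails with probability at most $e^{-\kappa^2/2}$, by Corollary 4.2 and the monotonicity of $\varphi_n$.

The bounds (4) are preserved under sign changes and averaging. Hence they hold for the functions $\frac{\sqrt n}3(2\varphi_n(v)-\varphi_n^*(v))$. The function
$$H(s)=\mathrm E\,\varphi(v;\mu+sB^{1/2}\xi/\sqrt n)$$
is convex, and therefore
$$\mathrm E[2\varphi_n(v)-\varphi^*_n(v)]=2H(1)-H(2)\le H(0)=\varphi_0(v).$$
By Lemma 6.1, the lower bound fails with probability at most $2e^{-\kappa^2/2}$. □

The expected width of this band at $v$ is $H(2)-H(1)+4\kappa\sigma/\sqrt n$. Since $H(1)\ge H(0)$, it exceeds $4\kappa\sigma/\sqrt n$ by at most $H(2)-H(0)$, which is the bias of the sample frontier at sample size $n/4$.

## 7 Approximation with $k$ Objectives

We return to the quantity $D_n$ from (1). Fix $k\ge2$. We consider three classes of problems, each with arbitrary $p$ and with $F_0\subset[-1,1]^k$.

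(G) For all $x\in\Gamma$, all $j$ and all $\kappa>0$, we have $P\{f_n^j(x)-f_0^j(x)>\kappa/\sqrt n\}\le e^{-\kappa^2/2}$.

(C) Condition (G) holds, $\Gamma$ is convex, and all components of $f_0$ and $f_n$ are convex in $x$.

(M) We have $k\ge3$. The first two objectives are those of the Markowitz model under (N), with mean and covariance estimated. The other $k-2$ objectives are known and linear.

Condition (G) is a pointwise version of (Cf). The additional objectives in (M) might be costs or sustainability scores.

**Theorem 5.** Put $c=k-1$ for (G), $c=(k-1)/2$ for (C), and $c=(k-2)/2$ for (M). Then for every $\eta\in(0,1)$, as $n\to\infty$,
$$\sup P\Bigl\{D_n>(1+\eta)\sqrt{\frac{c\log n}n}\Bigr\}\to0,\qquad\sup P\Bigl\{D_n>(1-\eta)\sqrt{\frac{c\log n}n}\Bigr\}\to1 .$$
For each $n$ the suprema are taken over the respective class.

The upper bounds for (G) and (C) follow from known discretizations of efficient sets [4], [14]. For (M) we must show that the variance does not count as an objective, and we need the following lemma.

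Let $r=k-2$, and let $\ell(x)\in[-1,1]^{k-1}$ collect the true linear objectives, including $-\mu^Tx$. Let $X_T$ be the set of all minimizers of $\theta^T\ell(x)+q(x)$ on $\Gamma$, for $\theta\in R_+^{k-1}$ with $\|\theta\|_1\le T$.

**Lemma 7.1.** In the class (M) there is a constant $C_k$, depending only on $k$, such that for $T\ge3$,
$$\gamma(T):=\mathrm E\sup_{x\in X_T}g^Tx\le\sqrt{r\log T}+C_k .$$

**Proof.** Let $x,x'$ be minimizers for $\theta,\theta'$, with values $\ell,\ell'$. The optimality conditions are
$$2\langle x,x'-x\rangle+\theta^T(\ell'-\ell)\ge0,\qquad2\langle x',x-x'\rangle+\theta'^T(\ell-\ell')\ge0 .$$
Their sum is
$$2\|x-x'\|_B^2\le(\theta-\theta')^T(\ell'-\ell).\tag{5}$$
If $\theta'=s\theta$ with $s\ge1$, we instead add $s$ times the first condition to the second. This gives $\|x-x'\|_B^2\le(s-1)\langle x,x'-x\rangle$, and hence
$$\|x-x'\|_B\le s-1.\tag{6}$$

Let $0<\delta\le1$. By (5), the minimizers with $\|\theta\|_1\le\delta^2$ are within $\delta$ of a minimizer for $\theta=0$. By (6), every other point of $X_T$ is within $\delta$ of a minimizer on one of the slices $\|\theta\|_1=\delta^2(1+\delta)^i\le T$. There are $O(\delta^{-2}\log T)$ such slices.

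On the slice $\|\theta\|_1=t$ write $\theta=t\lambda$. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. We use Minty's parametrization of a monotone map. From (5) and $a^Tb\le\|a+b\|^2/4$ we get
$$2\|x-x'\|_B^2\le t(\lambda-\lambda')^T\Pi(\ell'-\ell)\le\frac t4\,\bigl\|(\lambda-\Pi\ell)-(\lambda'-\Pi\ell')\bigr\|^2 .$$
The points $\lambda-\Pi\ell$ lie in a fixed bounded subset of an affine space of dimension $r$. So the minimizers on a slice can be covered by $O((\sqrt T/\delta)^r)$ sets of diameter $\delta$. Altogether, the covering numbers of $X_T$ in $\|\cdot\|_B$ satisfy
$$N(\delta)=O\bigl(T^{r/2}\,\delta^{-r-2}\log T\bigr).$$

Take a net at the scale $\delta=1/\log T$, and apply Dudley's entropy bound [19, Section 8.1] to the remaining increments. Since $\|x\|_B\le1$,
$$\gamma(T)\le\sqrt{2\log N(\delta)}+O\Bigl(\int_0^\delta\sqrt{\log N(u)}\,du\Bigr)\le\sqrt{r\log T}+O(1).\qquad\square$$

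**Proof of Theorem 5.** Put $\varepsilon=n^{-1/2}$. We first prove the three upper bounds and then the lower bounds.

*Upper bound for (G).* Cover $[-1,1]^{k-1}$ by $N=O(\varepsilon^{-(k-1)})$ closed cubes of side $\varepsilon$. For each cube, minimize $f_0^k$ among the decisions whose first $k-1$ values lie in the cube, if there are any. For every $y\in F_0$, one of these minimizers $x_i$ satisfies $f_0(x_i)\le y+\varepsilon\mathbf 1$. Hence
$$P\{D_n>(1+\kappa)/\sqrt n\}\le kNe^{-\kappa^2/2}.\tag{7}$$
Since $2\log N\le(k-1)\log n+O(1)$, the assertion follows.

*Upper bound for (C).* By [4], a compact convex subset of $[-1,1]^k$ contains $N=O(\varepsilon^{-(k-1)/2})$ points whose convex hull is within Hausdorff distance $\varepsilon$ of it. Apply this to $(F_0+R^k_+)\cap[-1,1]^k$. We obtain decisions $x_1,\dots,x_N$ such that, for each $y\in F_0$, some convex combination satisfies $\sum\alpha_if_0(x_i)\le y+\varepsilon\mathbf 1$.

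By convexity, $f_n(\sum\alpha_ix_i)\le\sum\alpha_if_n(x_i)$. So (7) holds again, now with $2\log N\le\frac{k-1}2\log n+O(1)$.

*Upper bound for (M).* By the minimax theorem,
$$D_n=\max_\lambda\bigl[\min_\Gamma\lambda^Tf_n-\min_\Gamma\lambda^Tf_0\bigr],$$
where $\lambda$ ranges over the probability vectors in $R^k$.

Given $\lambda$, replace the variance weight $\lambda_2$ with $\lambda_2'=\max\{\lambda_2,\varepsilon\}$. Let $x$ minimize the true objective with these weights. Then $x\in X_{1/\lambda_2'}\subset X_{\sqrt n}$ and $\lambda^Tf_0(x)\le\min\lambda^Tf_0+\varepsilon$. The bracket is therefore at most
$$\varepsilon+\frac{(g^Tx)^+}{\sqrt n}+\lambda_2\bigl(x^T\hat B_nx-q(x)\bigr)^+.\tag{8}$$
Lemma 7.1 and Gaussian concentration give
$$\sup_{x\in X_{\sqrt n}}g^Tx\le\sqrt{\tfrac r2\log n}+O_P(1).$$

For the last term we use the matrix deviation inequality [19, Theorem 9.1.1]. For a $d\times p$ matrix $G$ and a vector $\xi$, both with independent standard normal entries, and a bounded set $X$, it states that
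$$\mathrm E\sup_{x\in X}\bigl|\,\|Gx\|-\sqrt d\,\|x\|\,\bigr|\le C_0\,\mathrm E\sup_{x\in X}|\xi^Tx|,$$
where $C_0$ is an absolute constant. Take $d=n-1$ and $X=B^{1/2}X_T$. For $3\le T\le\sqrt n$ this yields
$$\sup_{x\in X_T}|x^T\hat B_nx-q(x)|=O_P\bigl(\sqrt{\log T/n}\bigr).$$
If $\lambda_2\ge1/\log n$, we use this bound with $T=\log n$. Otherwise we use it with $T=\sqrt n$, together with $\lambda_2<1/\log n$. In both cases the last term of (8) is $O_P(\sqrt{\log\log n/n})$. All bounds are uniform in $\lambda$ and over the class, and the assertion follows.

*Lower bounds.* Let $\mathcal Z$ be the grid of mesh $h$ in $[0,1]^m$, with $m$ and $h$ specified below. Let $\xi_z$, $z\in\mathcal Z$, be independent standard normal variables. Let $z^*$ maximize $\xi_z$, and put $\xi^*=\xi_{z^*}$. For our choices of $h$,
$$\xi^*=(1+o_P(1))\sqrt{2m\log(1/h)},\qquad\max_z|\xi_z|=o_P(\log n).$$

For (G), take $m=k-1$, $h=\log n/\sqrt n$ and $\Gamma=\mathcal Z$. Put
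$$f_0(z)=\Bigl(-\frac1m\sum_jz_j,\ z\Bigr),\qquad f_n(z)=f_0(z)+\frac{\xi_z}{\sqrt n}e_1 .$$
For $z\ne z^*$, some component of $f_0(z)-f_0(z^*)$ is at least $h/m$. So, with probability tending to one, for every $z$ some component of $f_n(z)-f_0(z^*)$ is at least $\xi^*/\sqrt n$. Thus $D_n\ge\xi^*/\sqrt n$, and $2m\log(1/h)\sim(k-1)\log n$.

For (C) take $m=k-1$, and for (M) take $m=k-2$. Put $h=n^{-1/4}\log n$ and $\vartheta=1/\log n$. Let $\Gamma$ be the simplex with vertices $e_z$, $z\in\mathcal Z$. Define $m+1$ linear objectives by
$$\ell(e_z)=\bigl(\vartheta\|\mathbf 1-z\|^2,\ z\bigr).$$
Their estimates $\ell_n$ differ from $\ell$ only by the error $\xi^Tx/\sqrt n$ in the first component. For large $n$ this is a problem in (C). For (M) we take the first component as the negative mean return and let $B$ be the identity matrix. The variance objective can only increase $D_n$.

The nonnegative weight vector $\lambda=(1,\,2\vartheta(\mathbf 1-z^*))$ satisfies
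$$\lambda^T\bigl(\ell_n(e_z)-\ell(e_{z^*})\bigr)=\vartheta\|z-z^*\|^2+\frac{\xi_z}{\sqrt n}.$$
Since $\vartheta h^2=\log n/\sqrt n$, with probability tending to one the right side is at least $\xi^*/\sqrt n$ for all $z$. By linearity this bound extends from the vertices to $\Gamma$. As $\|\lambda\|_1\le1+2m\vartheta$, we conclude that
$$D_n\ge\frac{\xi^*}{(1+2m\vartheta)\sqrt n}=(1+o_P(1))\sqrt{\frac{m\log n}{2n}}.\qquad\square$$

For $k=2$ the constant for (M) would vanish, in agreement with Corollary 4.2. Convexity of $\Gamma$ is essential for that corollary. To see this, use the grid from (G) with $m=1$ and $\Gamma=\{e_z:z\in\mathcal Z\}$. Take independent normal returns with means $z$ and known variances $(1+z)/2$. The argument for (G) then shows that $D_n$ is at least of order $\sqrt{\log n/n}$.
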